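# Self-Enforcing Rating Scales: Peer Prediction with Coarse Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating systems offer a few categories, while a rater's experience may have many dimensions. Miller, Resnick, and Zeckhauser showed how to elicit such coarse reports for two product types and left the general case open. We answer their question for risk-neutral raters who use a common scale and whose signals are conditionally i.i.d. with a known distribution.

If the signal has finite $\chi^2$-information and induces at least $L$ posteriors, an $L$-category scale retaining the most of that information is a strict equilibrium with one reference rater. Under a regularity condition excluding ties, some strict equilibrium makes $n$ ratings jointly carry within $O(L\sqrt{\log n}/n)$ nats of the Shannon information of the best $L$-category scale. With convex effort costs, some Nash equilibrium comes within $L/n$ of the best attainable information net of cost. For each fixed $L$, both losses can be of order $1/n$.

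Choosing what the ratings measure is harder. In a regular environment of rank $r$, eliciting $k$ grades of a given attribute takes at most $k+r-2$ categories. Some such environments require that many, however many raters there are.

## 1 Introduction

A diner leaves a restaurant with dozens of impressions and is asked for one to five stars. A referee compresses days of reading into "accept," "revise," or "reject." Nearly every feedback system asks people for far less than they know, so each rater must decide which of her experiences deserve the same label.

The peer-prediction method of Miller, Resnick, and Zeckhauser (2005), henceforth MRZ, rewards honest feedback by comparing raters with one another. Its basic result assumes that a rater can report her whole signal. MRZ also treat coarse reports when there are two product types and signals have monotone likelihood ratios, and they ask whether honest coarse reports can be elicited in richer environments (their Section 2.5.2).

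The difficulty is circular. Payments can draw a boundary between two categories only where raters' predictions of their peers' reports differ. Those predictions depend on where the peers draw the same boundaries. A scale must therefore supply the information needed for its own enforcement.

We determine when this is possible and what it costs. Throughout, raters are risk neutral, their signals are i.i.d. given the product's type, the designer knows the distribution, and all raters follow the same reporting rule. Types and signals may have any dimension.

First, honest coarse reporting is possible. Suppose the signal has finite $\chi^2$-information, as it does whenever there are finitely many types. Then a strict equilibrium with $L$ categories exists exactly when the signal induces at least $L$ posteriors. Each rater chooses the category whose meaning is closest to her belief, as MRZ hoped, and one reference rater is enough (Proposition 1).

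Second, incentives cost almost no information. The benchmark is a designer who can dictate a common procedure to $n$ obedient raters and who values Shannon information about the product. With convex effort costs, he loses less than $L/n$ nats by relying on peer payments (Proposition 2). This is the loss for the whole crowd, so it vanishes as the crowd grows. With free signals and a regularity condition, incentives can be made strict at a loss of $O(L\sqrt{\log n}/n)$ (Proposition 3). For fixed $L$, neither bound can be improved below order $1/n$ (Proposition 4).

Third, the designer may have little control over what the information is about. In some environments every strict equilibrium uses only a few principal components of the signal, whatever the payments and the number of raters. For regular environments of finite rank, we find the exact worst-case number of categories needed to grade an attribute of the designer's choice (Proposition 5).

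The closest work is that of Frongillo, Kash, and Monroe (2026). They analyze threshold equilibria of several standard mechanisms, mainly for real-valued signals, and find that the designer has little control over the threshold. They propose collecting extra categories and merging them afterward, an idea that Proposition 5 uses. Lambert and Shoham (2009) and Frongillo and Witkowski (2017) characterize which partitions of beliefs about a given outcome can be elicited. Here the outcome is itself produced by the partition. Azrieli (2021) derives least-cost contracts for experts who monitor one another. Kong and Schoenebeck (2019) pay for mutual information between reports, and Robertson (2026) estimates information about a task from a random number of replications of one worker. Our objective is the information that a fixed crowd jointly conveys about the unobserved type, and our lower bounds cover all payment rules.

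Section 2 gives the model and results. Section 3 discusses implementation and limitations, and Section 4 concludes. Longer proofs are in the appendices.

## 2 Mechanisms for Eliciting Coarse Feedback

A product has type $\theta$ with prior $p$. There are $n\ge2$ raters, whose signals $S_1,\dots,S_n$ are i.i.d. given $\theta$. Types and signals lie in standard Borel spaces. Let $\mu$ be the marginal distribution of a signal, and assume that given $\theta$ the signal has a density $f(s|\theta)$ with respect to $\mu$. Then $\pi_s=f(s|\cdot)$ is the density, with respect to $p$, of the posterior after signal $s$.

Each rater sends a center a report in $\{1,\dots,L\}$, where $L\ge 2$. Rater $i$ receives a transfer $\tau_i(a_1,\dots,a_n)$. The center never observes $\theta$. Logarithms are natural.

A *labeling* is a possibly randomized map from signals to reports. A *scale* is a deterministic labeling $Q$ in which every category has positive probability.

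**Definition:** A scale $Q$ is *self-enforcing* if there are transfers such that, when the others follow $Q$, the report $Q(s)$ is each rater's unique best response for almost every signal $s$.

Strictness matters, since zero transfers make every scale a weak equilibrium.

Write $A=(A_1,\dots,A_n)$ for the reports, and let $\beta_l(\theta)=\Pr(A_i=l\mid\theta)$ and $q_l=E\beta_l$. A rater who sees $s$ and reports $l$ expects

$$E[g_l(\theta)\mid s],\qquad\text{where } g_l(\theta)=E[\tau_i(l,A_{-i})\mid\theta]. \tag{1}$$

The function $g_l$ is a polynomial of degree at most $n-1$ in $\beta(\theta)$.

### 2.1 The Base Case

Let $\|\cdot\|$ be the norm of $L^2(p)$. The $\chi^2$-information of the signal about the type is $E\|\pi_S\|^2-1$. That of a scale is $\sum_l E[\beta_l^2]/q_l-1$. Note that $E[\beta_l^2]$ is the probability that two raters both report $l$.

Pay a rater who reports $l$, when her reference rater reports $l'$, the amount

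$$\tau(l,l')=\frac{2\cdot\mathbf 1\{l=l'\}}{q_l}-\frac{E[\beta_l^2]}{q_l^2}. \tag{2}$$

The first term is the reward of the Peer Truth Serum (Faltings, Jurca, and Radanovic, 2017). The second is a fee for using the category.

**Proposition 1:** *Suppose $E\|\pi_S\|^2<\infty$. A self-enforcing scale with $L$ categories exists if and only if the distribution of $\pi_S$ is not concentrated on fewer than $L$ points. In that case, some scale maximizes $\chi^2$-information among scales with at most $L$ categories, uses all $L$, and is enforced by (2).*

**Proof of Proposition 1:** A unique best response is a function of the posterior, which gives necessity.

For any scale, let $c_l=\beta_l/q_l$. This is the mean of $\pi_S$ over category $l$. The probability that the reference rater reports $l$, given $s$, is $\langle\pi_s,\beta_l\rangle$. Hence the expected transfer from reporting $l$ is

$$2\langle\pi_s,c_l\rangle-\|c_l\|^2=\|\pi_s\|^2-\|\pi_s-c_l\|^2. \tag{3}$$

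Moreover, $E\|\pi_S-c_{Q(S)}\|^2$ equals the $\chi^2$-information of the signal minus that of the scale.

Now minimize $E\min_l\|\pi_S-c_l\|^2$ over all sets of at most $L$ points in $L^2(p)$. Along a suitable minimizing sequence, each point either converges weakly or diverges in norm. Not all diverge, and by Fatou's lemma and weak lower semicontinuity of the norm, the weak limits form a minimizer.

Assign each signal to a nearest point, with cells $B_l$. However ties are broken, $\int_{B_l}(\pi_s-c_l)\,d\mu=0$, since otherwise moving $c_l$ would lower the objective. Suppose two distinct points were both nearest on a set $T$ of positive probability. Comparing the assignments that give $T$ to one and to the other shows that both points equal the mean of $\pi_S$ on $T$, a contradiction. Thus ties have probability zero.

Discard points with null cells. If fewer than $L$ remained, adding another point of the support of $\pi_S$ would lower the objective. The cells therefore form an optimal scale with $L$ categories, and (3) shows that it is self-enforcing. ■

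The facts about nearest points are standard in quantization theory (Graf and Luschgy, 2000). They also underlie the Voronoi languages of Jäger, Metzger, and Riedel (2011), where payoffs depend on the true state. Identity (3) shows that one coarse peer report can replace that state.

For an example, suppose a restaurant is equally likely to excel in food, decor, or service. A diner perceives the right one with probability .6 and each wrong one with probability .2. The categories are "food" and "other." A diner who perceives food expects her peer to say "food" with probability only .44, so a plain reward for agreement would make her lie. Rule (2) pays 6 for a match on "food," less a fee of 1.32, and 3 for a match on "other," less a fee of 1.08. She expects 1.32 from honesty and .60 from lying. The other diners expect 1.08 and .36.

### 2.2 Eliciting Effort

A center cares about what the ratings reveal together, and raters must be compensated for producing them. We now let raters choose how hard to look, what to look at, and what to say.

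A *procedure* is summarized by its function $\beta$ from types to distributions over reports. Let $\mathcal B$ be the set of feasible procedures and $c(\beta)$ the cost of one. We assume that $\mathcal B$ is convex and compact in $L^1(p)$, and that $c$ is finite, convex, and lower semicontinuous.

The procedures obtained from all labelings of a signal form such a set. Indeed, labelings are weak\* sequentially compact in $L^\infty(\mu)$, and their weak\* convergence gives bounded pointwise convergence of $\beta$. The assumptions therefore also hold when a rater may randomize among finitely many costly experiments, such as sample sizes, and label the result as she likes. There $c(\beta)$ is the least expected cost of producing $\beta$, and a deviation may combine shirking with lying.

When everyone uses $\beta$, the Shannon information in the ratings is

$$I(\beta)=I(\theta;A)=H(A)+n\sum_lE[\beta_l\log\beta_l]. \tag{4}$$

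Measuring costs in units of the value of one nat, define *surplus* as $I(\beta)-nc(\beta)$.

**Proposition 2:** *For every such $\mathcal B$ and $c$, there are transfers and a symmetric Nash equilibrium whose surplus exceeds $\max_{\beta\in\mathcal B}\,[I(\beta)-nc(\beta)]-L/n$.*

The first step is an argument familiar from potential games (Monderer and Shapley, 1996). Let $P_\beta$ be the joint distribution of the reports when all raters use $\beta$.

**Lemma 1:** *Let $\Phi$ be a continuously differentiable function of that distribution, and let $\beta^*$ maximize $\Phi(P_\beta)-nc(\beta)$. Pay every rater $\tau(a)$, defined as $\partial\Phi/\partial P(a)$ at $P_{\beta^*}$, averaged over permutations of the raters. Then $\beta^*$ is a symmetric Nash equilibrium.*

**Proof of Lemma 1:** Let $\gamma$ be the change in a rater's expected transfer when she alone switches to $\beta$. Put $\beta^t=(1-t)\beta^*+t\beta$. By the product rule and symmetry,

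$$\frac{d}{dt}\Phi(P_{\beta^t})\Big|_{t=0}=n\gamma. \tag{5}$$

Optimality and convexity give $\Phi(P_{\beta^t})-\Phi(P_{\beta^*})\le nt\,[c(\beta)-c(\beta^*)]$. Hence $\gamma\le c(\beta)-c(\beta^*)$. ■

The last term of (4) is not determined by $P_\beta$. We replace it by a polynomial, as in the estimation of entropy (Jiao et al., 2015; Wu and Yang, 2016).

**Proof of Proposition 2:** Write $x=\sin^2(\varphi/2)$. Multiplying the series $\log x=-2\log2-2\sum_{j\ge1}\cos(j\varphi)/j$ by $(1-\cos\varphi)/2$ gives, for constants $\kappa_0$ and $\kappa_1$,

$$x\log x=\kappa_0+\kappa_1\cos\varphi+\sum_{j\ge2}\frac{\cos j\varphi}{j(j^2-1)}. \tag{6}$$

Truncation at $j=n$ yields a polynomial $g(x)$ of degree $n$. The tail telescopes, so $|g(x)-x\log x|\le1/(2n(n+1))$ on $[0,1]$.

For $j\le n$, the moment $E[\beta_l^j]$ is the probability that the first $j$ raters all report $l$. Thus $E[g(\beta_l)]$ is a linear function of $P_\beta$. Let $H_\eta$ be a smooth function uniformly within $\eta$ of entropy, and set

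$$\Phi=H_\eta(P_\beta)+n\sum_lE[g(\beta_l)].$$

Then $|\Phi-I|\le\eta+L/(2(n+1))$. A maximizer of $\Phi-nc$ exists by compactness and is an equilibrium by Lemma 1. It loses at most $2\eta+L/(n+1)$, which is below $L/n$ for small $\eta$. ■

### 2.3 Strict Incentives and the Size of the Loss

Return now to free signals. There Proposition 2 has no force, because its equilibrium may rest on indifference. We want a self-enforcing scale.

Call the environment *regular* if, for every bounded $g$, the expectation $E[g(\theta)\mid S]$ is either almost surely zero or almost surely nonzero. The two-type model of MRZ is regular. So is any finite-type model whose posterior has a density on the simplex. By analyticity, so is any model in which the signal is $\theta\in\mathbb R^d$ plus independent nondegenerate normal noise.

Let $I^*$ be the largest value of $I(\theta;A)$ over all common labelings with $L$ reports.

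**Proposition 3:** *There is an absolute constant $C$ such that, in every regular environment and for all $n,L\ge2$, some self-enforcing scale with at most $L$ categories satisfies*

$$I(\theta;A)\ \ge\ I^*-C\,\frac{L\sqrt{\log n}}{n}.$$

The proof is in Appendix A. Under regularity, the only remaining danger is that two reports earn the same amount at every signal while conveying different information. We choose the polynomial so that the approximate objective is strictly convex in any one rater's procedure. Two such reports must then be statistically identical, and the center can merge them.

Neither upper bound depends on the number of types or on the dimension of the signal. Their dependence on $n$ is nearly the best possible.

**Proposition 4:** *For every $L\ge2$ there is $c_L>0$ such that, for all sufficiently large $n$:*

*(a) There is a regular environment in which every self-enforcing scale with at most $L$ categories conveys at least $c_L/n$ less information than some other scale with at most $L$ categories.*

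*(b) There is an instance of the model of Section 2.2, with $\mathcal B$ given by all labelings of a signal, in which every symmetric equilibrium of every transfer scheme loses at least $c_L/n$ of surplus.*

The proof is in Appendix B. It hides a small amount of information in a direction that no equilibrium can follow. The next section explains why such directions exist.

### 2.4 Choosing the Question

A center may want to learn one particular thing. An *attribute* is a bounded function $v(\theta)$. A *$k$-grade question*, with $k\ge2$, divides $E[v(\theta)\mid S]$ by $k-1$ thresholds into grades of positive probability. A scale *answers* the question if the grade is almost surely a function of the category.

The environment has *rank $r$* if $f(s|\theta)=\langle\alpha(\theta),b(s)\rangle$ for bounded $\mathbb R^r$-valued functions $\alpha$ and $b$, neither almost surely confined to a proper subspace. With $T$ types, $r\le T$.

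**Proposition 5:** *Let $r\ge2$.*

*(a) In every regular environment of rank $r$, every $k$-grade question is answered by a self-enforcing scale with at most $k+r-2$ categories. One reference rater suffices.*

*(b) There is a regular environment of rank $r$ with an attribute $v$ for which the following holds for every $n$. A self-enforcing scale that answers a $k$-grade question about $v$ has at least $k+r-2$ categories. Every self-enforcing scale with $L$ categories satisfies*

$$\operatorname{Var}E[v\mid A]\le\frac{L-1}{r-1}\operatorname{Var}v.$$

*Yet some two-category scale, if obeyed, would reveal $v$ as $n\to\infty$.*

When $r=2$, as in the case MRZ solved, no extra category is needed. In the worst case, each further dimension costs one category. Part (a) subdivides the top grade until one peer's report reflects every dimension of the posterior. Part (b) rests on the following lemma. Both parts and the lemma are proved in Appendix A.

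**Lemma 2:** *Let signals be $s=(x,y)\in\mathbb R\times\mathbb R^D$, and suppose*

$$f(s|\theta)=1+x\,\xi(\theta)+\langle\Lambda y,\zeta(\theta)\rangle,$$

*where all variables are bounded and $\Lambda$ is diagonal with distinct positive entries. Suppose $\mu$ is invariant under orthogonal maps of $y$. Suppose also that the moments of $(\xi,\zeta)$ of degree at most $n$ are invariant under orthogonal maps of $\zeta$.*

*For a self-enforcing scale, let $w_l$ be the coefficient of $y$ in a given rater's expected transfer from report $l$. Then $W=\operatorname{span}\{w_l-w_{l'}\}$ is spanned by at most $L-1$ coordinate axes, and the scale almost surely depends on $y$ only through those coordinates.*

The lemma parallels the theorem of Tarpey, Li, and Flury (1995) that self-consistent points of an elliptical distribution span a principal subspace. Here the conclusion holds for every transfer scheme, including those that use all the reports.

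## 3 Issues in Practical Application

### 3.1 Participation and Budget Balance

Constants can be added to any of our transfers to secure participation. The transfers of Propositions 1 and 5(a) use one reference rater, so two further devices of MRZ apply directly. Multiplying them by a large constant covers a fixed cost of obtaining the signal. With $n\ge3$, the budget balances if the raters form a ring in which rater $i$ is scored against rater $i+1$ and paid by rater $i-1$.

### 3.2 Estimating the Transfers

Rule (2) requires only how often each category is used and how often two raters agree on it. Both can be estimated from earlier products without any description of the signals.

Suppose the center computes these numbers exactly for the scale in use, and raters then best respond to that scale. By (3), the new scale results from one step of Lloyd's $k$-means algorithm, so its $\chi^2$-information is at least as high. This process need not reach the global optimum.

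### 3.3 Other Limitations

Uninformative equilibria may coexist with the ones we construct, and we do not address collusion. The transfers of Propositions 2, 3, and 5(a) require knowledge of the environment and may be very large. Limited liability or risk aversion would therefore add costs that our bounds omit. Both the equilibria and the benchmarks use one procedure for all raters, and a center who assigns different questions to different raters may do better.

Two quantitative gaps remain. Propositions 3 and 4(a) differ by a factor of $\sqrt{\log n}$, and Proposition 4 does not determine the dependence on $L$.

## 4 Conclusion

Peer prediction does not require raters to report everything they know. Under the assumptions above, a short scale can be enforced by the ratings it generates, and a large crowd conveys almost as much in equilibrium as it would under orders. The main restriction concerns meaning. When products differ along many dimensions, a center who wants one attribute graded may have to ask about the others too, because each rater's predictions of her peers depend on all of them.

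## References

[1] Azrieli, Y. (2021): "Monitoring Experts," *Theoretical Economics*, 16, 1313-1350.

[2] Dvoretzky, A., A. Wald, and J. Wolfowitz (1951): "Relations Among Certain Ranges of Vector Measures," *Pacific Journal of Mathematics*, 1, 59-74.

[3] Faltings, B., R. Jurca, and G. Radanovic (2017): "Peer Truth Serum: Incentives for Crowdsourcing Measurements and Opinions," arXiv:1704.05269.

[4] Frongillo, R., I. Kash, and M. Monroe (2026): "Peer Prediction with More Signals than Reports," *ACM Conference on Economics and Computation*; arXiv:2503.16280.

[5] Frongillo, R., and J. Witkowski (2017): "A Geometric Perspective on Minimal Peer Prediction," *ACM Transactions on Economics and Computation*, 5(3).

[6] Graf, S., and H. Luschgy (2000): *Foundations of Quantization for Probability Distributions*, Springer.

[7] Jäger, G., L. Metzger, and F. Riedel (2011): "Voronoi Languages," *Games and Economic Behavior*, 73, 517-537.

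[8] Jiao, J., K. Venkat, Y. Han, and T. Weissman (2015): "Minimax Estimation of Functionals of Discrete Distributions," *IEEE Transactions on Information Theory*, 61, 2835-2885.

[9] Kong, Y., and G. Schoenebeck (2019): "An Information Theoretic Framework for Designing Information Elicitation Mechanisms That Reward Truth-telling," *ACM Transactions on Economics and Computation*, 7(1).

[10] Lambert, N., and Y. Shoham (2009): "Eliciting Truthful Answers to Multiple-Choice Questions," *ACM Conference on Electronic Commerce*.

[11] Miller, N., P. Resnick, and R. Zeckhauser (2005): "Eliciting Informative Feedback: The Peer-Prediction Method," *Management Science*, 51, 1359-1373. Section numbers refer to the June 2004 version.

[12] Monderer, D., and L. Shapley (1996): "Potential Games," *Games and Economic Behavior*, 14, 124-143.

[13] Robertson, Z. (2026): "Mutual Evaluation and Supervision without Peers," arXiv:2609.20789.

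[14] Tarpey, T., L. Li, and B. Flury (1995): "Principal Points and Self-Consistent Points of Elliptical Distributions," *Annals of Statistics*, 23, 103-112.

[15] Wu, Y., and P. Yang (2016): "Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation," *IEEE Transactions on Information Theory*, 62, 3702-3720.

## A Proofs

**Proof of Proposition 3:** Put

$$N=\lfloor(n+1)/3\rfloor\ge n/4,\qquad\delta=\frac1{N^2\sqrt{\log n}},\qquad\varepsilon=L\delta.$$

If $\varepsilon>1/2$, then $L/\log L$ is at least a constant times $n^2/\sqrt{\log n}$. Since $I^*\le n\log L$, the one-category scale satisfies the bound for large $C$. So assume $\varepsilon\le1/2$.

*Step 1: A polynomial with convex error.* Define $F(\sin^2\varphi)=\sin^2(N\varphi)/(N^2\sin^2\varphi)$. This is a polynomial of degree $N-1$, with $F(0)=1$ and $0\le F(x)\le\min\{1,1/(N^2x)\}$ on $[0,1]$. Let $K(x)=(x/\delta-1)F(x)^3$. Since $K(0)=-1$, the conditions

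$$g''(x)=\frac{1+K(x)}x,\qquad g(1)=0,\qquad g'(1)=1$$

define a polynomial $g$ of degree at most $3N-1\le n$.

The error $\rho(x)=g(x)-x\log x$ has $\rho''=K/x$. On $[\delta,1]$ this is nonnegative with finitely many zeros, so $\rho$ is strictly convex there. On the same interval,

$$0\le\rho(x)=\int_x^1(t-x)\frac{K(t)}t\,dt\le\frac1\delta\int_0^1tF(t)^3\,dt\le\frac3{2\delta N^4}. \tag{7}$$

*Step 2: The objective.* Obtain $\tilde A$ from $A$ by replacing each report, independently with probability $\varepsilon$, by a uniform draw. Then $\tilde\beta_l=(1-\varepsilon)\beta_l+\delta$ lies in $[\delta,1]$. Set

$$\Phi=H(\tilde A)+n\sum_lE[g(\tilde\beta_l)]=I(\theta;\tilde A)+n\sum_lE[\rho(\tilde\beta_l)].$$

The first expression is a smooth function of $P_\beta$. By data processing and Fano's inequality,

$$0\le I(\theta;A)-I(\theta;\tilde A)\le H(A\mid\tilde A)\le nL\delta\log(e/\delta).$$

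Together with (7), this gives $|\Phi-I|=O(L\sqrt{\log n}/n)$ uniformly over labelings. A maximizer $\beta^*$ of $\Phi$ therefore satisfies the stated information bound. Take the transfers $\tau$ of Lemma 1, with $c=0$.

*Step 3: Tied reports are identical.* Let $U_l(s)$ be the expected transfer (1). Call $l$ and $l'$ equivalent if $U_l=U_{l'}$ almost surely. We claim that then $\beta_l^*=\beta_{l'}^*$ almost surely.

Let rater 1 use $\beta$ while the others use $\beta^*$, and define

$$G(\beta)=I(\theta;\tilde A)+\sum_lE[\rho(\tilde\beta_l)].$$

Mutual information is convex in the channel, and the channel is affine in $\beta$. Hence $G$ is strictly convex. By symmetry, the derivative of $\Phi$ when all raters move toward $\beta$ is $n$ times the derivative of $G$ in that direction. By (5), the latter equals rater 1's gain from switching to $\beta$.

Let $\beta$ be $\beta^*$ with the equivalent reports $l$ and $l'$ exchanged. The gain is zero, so the directional derivative of $G$ is zero. Also $G(\beta)=G(\beta^*)$, since renaming one rater's reports changes neither term. Strict convexity forces $\beta=\beta^*$, proving the claim.

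*Step 4: The scale.* By regularity, almost every signal has a unique best equivalence class. Let $Q(s)$ be that class, and discard classes of probability zero. A labeling that produces $\beta^*$ is a best response, so it almost surely chooses within $Q(s)$. By Step 3, a uniform draw from $Q(S)$ has conditional distribution exactly $\beta^*(\theta)$.

Let raters report classes, and pay the expectation of $\tau$ under independent uniform draws from the reported classes. Reporting the class of $l$ earns $U_l(s)$, so $Q$ is self-enforcing. By data processing, its ratings convey at least $I(\beta^*)$. ■

**Proof of Lemma 2:** By (1), expected transfers are affine in $(x,y)$, with $w_l=\Lambda E[\zeta g_l]$. Clearly $\dim W\le L-1$. Because the best response is almost surely unique, the scale depends on $y$ only through its projection on $W$. Reflecting $y$ across $W$ shows that $m_l=E[y\,\mathbf 1\{Q=l\}]$ lies in $W$.

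Now $\beta_l$ is affine in $(\xi,\zeta)$ and depends on $\zeta$ only through $\langle\Lambda m_l,\zeta\rangle$. Hence $g_l$ is unchanged when $\zeta$ is reflected across $\Lambda W$. Since $\zeta g_l$ is a polynomial of degree at most $n$, the moment assumption gives $E[\zeta g_l]\in\Lambda W$.

It follows that $W\subseteq\Lambda^2W$. The dimensions agree, so $W$ is invariant under $\Lambda^2$. That matrix is diagonal with distinct entries, so $W$ is spanned by coordinate axes. ■

**Proof of Proposition 5:** (a) Let $\bar\alpha=E\alpha$ and $\Gamma=E[\alpha\alpha^\top]$, which is invertible. After discarding a null set, $\langle\bar\alpha,b(s)\rangle=1$ for all $s$. We have $E[g\mid s]=\langle E[g\alpha],b(s)\rangle$. Taking $g=\langle\Gamma^{-1}h,\alpha\rangle$, regularity shows that $\langle h,b(S)\rangle\ne0$ almost surely for every $h\ne0$.

The thresholds define nested sets $H_1\supset\dots\supset H_{k-1}$ of the form $H_j=\{\langle h_j,b\rangle>0\}$. Let $H_0$ be the whole signal space, and put $M_j=\int_{H_j}b\,d\mu$. The vectors $M_0$ and $M_1$ are independent, because $\langle h_1,b\rangle$ has different means on $H_1$ and its complement.

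Suppose the $M_j$ do not span $\mathbb R^r$. Choose $w\ne0$ orthogonal to them, and let $H=\{\langle h,b\rangle>0\}$ be the last set in the chain. The cone $\mathcal E=\{e:\inf_s\langle e,b(s)\rangle>0\}$ is open and contains $\bar\alpha$. For $e\in\mathcal E$, put $H^e=\{\langle h-e,b\rangle>0\}\subseteq H$. We claim that

$$\int_{H^e}\langle w,b\rangle\,d\mu\ne0\quad\text{for some }e\in\mathcal E.$$

Otherwise, push the signed measure $\langle w,b\rangle\,d\mu$ on $H$ forward by $s\mapsto b(s)/\langle h,b(s)\rangle$, obtaining a finite signed measure $\nu$. Then $\nu\{z:\langle e,z\rangle<t\}=0$ for all $e\in\mathcal E$ and $t>0$. The Laplace transform of $\nu$ thus vanishes on the open set $\mathcal E$, so $\nu=0$. Since $b=z/\langle\bar\alpha,z\rangle$ can be recovered from $z$, this forces $\langle w,b\rangle=0$ almost everywhere on $H$, contradicting regularity.

Append such an $H^e$ to the chain. Both $H^e$ and $H\setminus H^e$ have positive probability, since $\langle w,b\rangle$ has nonzero integral over each. The span grows, so at most $r-2$ additions make it $\mathbb R^r$. Let $Q(s)$ be the number of sets $H_j$, $j\ge1$, that contain $s$. This scale answers the question with at most $k+r-2$ categories.

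Given $s$, the reference rater's signal lies in $H_j$ with probability $\langle\Gamma M_j,b(s)\rangle$, and her report reveals whether it does. The vectors $\Gamma M_j$ span $\mathbb R^r$. Hence for each $j\ge1$, some function $\psi_j$ of her report has conditional mean $\langle h_j,b(s)\rangle$. Pay $\sum_{1\le j\le l}\psi_j$ for report $l$. Almost surely the expected increments are positive for $j\le Q(s)$ and negative afterward, so $Q(s)$ is the unique best response.

(b) Let $D=r-1$. Let the type $\zeta$ and the signal $y$ each have the uniform marginal distribution on the unit ball of $\mathbb R^D$, with $f=1+\langle\Lambda y,\zeta\rangle$. Here $\Lambda$ has distinct diagonal entries $\lambda_j\in(0,1)$. This environment is regular of rank $r$, and Lemma 2 applies for every $n$, with $x=\xi=0$.

Take $v=\sum_j\zeta_j$, so that $E[v\mid y]$ is a positive multiple of $\langle\lambda,y\rangle$. The grade depends on every coordinate of $y$. A self-enforcing scale that answers the question therefore has $W=\mathbb R^D$.

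Up to null sets, its categories are convex cells cut from the ball by the affine expected transfers. Join two cells if they share a facet inside the ball. This graph is connected, so choose a spanning tree. The $L-1$ differences $w_l-w_{l'}$ along its edges span $W$.

For each threshold, some tree edge joins a cell below it to a cell above it, and the shared facet lies in that threshold's hyperplane. These $k-1$ edges are distinct, and their differences are all parallel to $\lambda$. Thus $D\le(L-1)-(k-2)$, which is $L\ge k+r-2$.

For any self-enforcing scale, the proof of Lemma 2 shows that $\beta$ depends only on $\zeta_J$, for a set $J$ of at most $L-1$ coordinates. By symmetry $E[v\mid\zeta_J]=\sum_{j\in J}\zeta_j$, whose variance is $(|J|/D)\operatorname{Var}v$. This gives the variance bound.

Finally, reporting the sign of $\sum_jy_j/\lambda_j$ gives $\beta_+=1/2+\kappa v$ for some $\kappa>0$. The limiting frequency of positive reports reveals $v$. ■

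## B The Size of the Loss

This appendix proves Proposition 4. Fix $L$. Constants may depend on $L$, but not on $n$ or on the labeling. We use two distributions with matching moments, a device also found in the lower bound of Wu and Yang (2016).

**Lemma 3:** *Fix $\omega\in(0,1/2]$. There are distributions $\nu_+$ and $\nu_-$ of a variable $t\in[0,\omega]$ with the same first $n$ moments, with $E_\pm t^2=O(n^{-4})$, and with*

$$\Delta:=E_+[t\log t]-E_-[t\log t]\ge c\,\omega/n^2$$

*for an absolute constant $c>0$.*

**Proof of Lemma 3:** Let $J$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin(n\varphi/2)/\sin(\varphi/2))^6$. The normalizing integral has order $n^5$, so $J(0)$ has order $n$ and $\int\varphi^4J=O(n^{-4})$. Since $J$ is proportional to the cube of the Fejér kernel,

$$2\pi J(\varphi)=\sum_{|k|\le3n-3}\gamma_k\cos k\varphi,\qquad\gamma_k=\gamma_{-k}\ge0.$$

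Draw $\varphi$ with density $J(\varphi)(1\pm\cos4n\varphi)$, and put $t=\omega\sin^2(\varphi/2)$. The second-moment bound follows. All frequencies in $J(\varphi)\cos4n\varphi$ lie strictly between $n$ and $7n$. Hence both densities integrate to one, and the first $n$ moments agree. By (6),

$$\Delta=\omega\sum_k\frac{\gamma_k}{(4n+k)((4n+k)^2-1)}\ge\frac{2\pi\omega J(0)}{(7n)^3}.\ ■$$

*The environment.* Let $D=4L$ and $u=(1,\dots,1)/\sqrt D$. A type is a pair $(z,t)$, with $z$ uniform on the sphere of radius $1/2$ in $\mathbb R^D$. Independently of $z$, the product is equally likely to be *ordinary* or *obscure*. An ordinary product has $t=1$. For an obscure product, $t$ is drawn from $\nu_\pm$ with probability $(1\pm\langle u,z\rangle)/2$.

With probability $1-t$ a rater sees a blank. Otherwise she sees a point $y$ of the unit ball, with density $1+\langle z,y\rangle$ relative to the uniform distribution.

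For a labeling, let $d_l$ be the probability of report $l$ after a blank, and $\phi_l(y)$ its probability after $y$. In this appendix, write $q_l=E\phi_l(y)$ and $m_l=E[y\phi_l(y)]$ for uniform $y$. Then

$$\beta_l=(1-t)d_l+t\,k_l(z),\qquad k_l(z)=q_l+\langle z,m_l\rangle.$$

We have $\sum_lm_l=0$, $|m_l|\le\min\{q_l,1-q_l\}$, and $k_l\ge q_l/2$. Call the labeling *aligned* if all the $m_l$ lie in the span of some $L-1$ coordinate axes. In that case $|\langle u,m_l\rangle|\le|m_l|/2$.

**Lemma 4:** *For a suitable $\omega$ and $c>0$, both depending only on $L$, and all large $n$, every aligned labeling has $I(\theta;A)\le I^*-c/n$.*

**Proof of Lemma 4:** By the chain rule,

$$I(\theta;A)=I_{\rm kind}+\tfrac12I_{\rm ord}+\tfrac12I_{\rm obs}. \tag{8}$$

Here $I_{\rm kind}\le\log2$ is the information about whether the product is ordinary. The other two terms are informations conditional on each kind.

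*Step 1: Ordinary products.* Consider the labeling that reports which of the first $L$ coordinates of $y$ is largest. Its $m_l$ span $L-1$ dimensions. The projection of $z$ on that span has finite differential entropy, and the report frequencies estimate it with mean squared error $O(1/n)$. Since the normal distribution maximizes entropy for a given mean square, this labeling has

$$I_{\rm ord}\ge\tfrac{L-1}2\log n-O(1). \tag{9}$$

In the other direction, every labeling satisfies, for each $j$,

$$I_{\rm ord}\le\tfrac{L-1}2\log n+\log\big(n^{-1/2}+|m_j|^{1/2}\big)+O(1). \tag{10}$$

To see this, suppose all $q_l>0$ and let $e_l(z)=\langle z,m_l\rangle/\sqrt{q_l}$. Bounding relative entropy by $\chi^2$-divergence gives $\mathrm{KL}(k(z)\|k(z'))\le2|e(z)-e(z')|^2$. The vector $e(z)$ lies in the unit ball of the hyperplane orthogonal to $(\sqrt{q_l})_l$. Project the $j$th axis on this hyperplane. The component of $e(z)$ in that direction has size $|e_j|/\sqrt{1-q_j}\le|m_j|^{1/2}$.

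Thus $O\big(n^{(L-2)/2}(1+\sqrt{n|m_j|})\big)$ cubes of side $n^{-1/2}$ cover all the $e(z)$. Choose one $z$ from each occupied cube, and mix the corresponding distributions of $A$ uniformly. The conditional distribution of $A$ given any $z$ has relative entropy at most $\log(\text{number of cubes})+O(1)$ from this mixture. This proves (10). If some $q_l=0$, drop that report. The same argument in dimension at most $L-2$ gives (10) again.

By (9) and (10), there is $c_0\in(0,1)$, independent of $\omega$, with the following property. For large $n$, a labeling with some $|m_j|<c_0$ has $I_{\rm ord}$ at least 4 below that of the labeling in (9). Set $\omega=c_0/4$.

*Step 2: Obscure products.* In this step all expectations are conditional on an obscure product. Write $\operatorname{Ent}X=E[X\log X]-EX\log EX\ge0$. Mutual information is the sum, over outcomes, of $\operatorname{Ent}$ of the outcome's conditional probability. Put

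$$F_j=\sum_{l\ne j}\operatorname{Ent}\big(t\,k_l(z)\big).$$

Since $Et=O(n^{-2})$, we have $F_j=O(n^{-2}\log n)$.

If blanks always receive report $j$, one report carries information $F_j+\operatorname{Ent}\beta_j$, and $\operatorname{Ent}\beta_j\le\operatorname{Var}\beta_j/E\beta_j=O(n^{-4})$. The information in one report is convex in $d$, and $n$ conditionally independent reports carry at most $n$ times as much. So for every $d$,

$$I_{\rm obs}\le n\max_jF_j+O(n^{-3})=o(1). \tag{11}$$

For a converse, again let blanks always receive report $j$. For each $l\ne j$, keep only the $n$ report vectors in which one rater says $l$ and the rest say $j$. Each has conditional probability $\beta_l\beta_j^{n-1}$, which differs from $\beta_l$ by at most $nt^2$, and hence by $O(n^{-3})$ in mean. On $[0,1]$, the function $x\log x$ has the concave modulus of continuity $h\log(e/h)$. Therefore

$$I_{\rm obs}\ge nF_j-O(n^{-2}\log n). \tag{12}$$

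Finally, $E[t\mid z]$ is constant, while $E[t\log t\mid z]$ is a constant plus $\Delta\langle u,z\rangle/2$. Using $E[zz^\top]=\mathrm{Id}/(4D)$ and $\sum_{l\ne j}m_l=-m_j$, we obtain

$$F_j=F_j^0-\frac{\Delta}{8D}\langle u,m_j\rangle, \tag{13}$$

where $F_j^0$ is unchanged by a common rotation of the $m_l$.

*Step 3: Improving an aligned labeling.* If some $|m_j|<c_0$, then Step 1, (8), and (11) show a loss of at least $2-\log2-o(1)$. So suppose all $|m_l|\ge c_0$.

Choose $j$ to maximize $F_j$. Form a new labeling by giving every blank the report $j$ and rotating the labeling of the ball so that $m_j$ points along $-u$. This leaves $I_{\rm ord}$ unchanged. By (13) and alignment, $F_j$ rises by at least $\Delta c_0/(16D)$. By (11), (12), and Lemma 3, $I_{\rm obs}$ rises by at least a positive constant times $1/n$.

Under the new labeling, a report differs from $j$ with probability at least $c_0/2$ for every ordinary product, and at most $c_0/4$ for every obscure one. By Hoeffding's and Fano's inequalities, $I_{\rm kind}$ is exponentially close to its maximum, $\log2$. The lemma follows from (8). ■

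**Proof of Proposition 4:** Let $\bar t$ be the unconditional mean of $t$, and put $\xi=t-\bar t$ and $\zeta=tz$. Both have mean zero. By Lemma 3, their moments of degree at most $n$ are the same as if $t$ were independent of $z$. Those moments are therefore invariant under orthogonal maps of $\zeta$.

(a) Encode a blank as $X=(-1/(1-\bar t),0)$ and a point $y$ as $X=(1/\bar t,\,y/\bar t)$. Then $EX=0$ and $f=1+\langle X,(\xi,\zeta)\rangle$.

Define a new environment with the same prior. Its signal $(x',y')$ has the marginal distribution of $(1-\eta)X+\eta U/2$, where $U$ is independent of $X$ and uniform on the unit ball of $\mathbb R^{1+D}$. Its conditional density is

$$1+x'\xi+\langle\Lambda y',\zeta\rangle.$$

When $\Lambda$ is the identity, this density is bounded away from zero. We can therefore take $\Lambda$ diagonal with distinct entries, close enough to the identity that the density stays positive. The signal has a Lebesgue density and posterior expectations are affine in it, so the environment is regular.

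Averaging over $U$ turns any scale in the new environment into a labeling in the old one. If the scale is self-enforcing, Lemma 2 shows that this labeling is invariant under sign changes outside some $L-1$ coordinates. It is therefore aligned.

Conversely, conditional expectation given $(x',y')$ turns any old labeling into a new one. For an atomless distribution, any randomized assignment to finitely many classes can be replaced by a partition that preserves, class by class, the integrals of finitely many given functions (Dvoretzky, Wald, and Wolfowitz, 1951). Applied to $1$, $x'$, and $y'$, this gives a scale with the same $\beta$.

Both conversions change $\beta$ uniformly by $O(\eta+\|\Lambda-\mathrm{Id}\|)$. For fixed $n$, expression (4) is uniformly continuous in $\beta$. A small enough perturbation thus preserves half the gap in Lemma 4.

(b) In the original environment, allow all labelings, with cost $\eta\sum_l|\Lambda m_l|^2$, where $\Lambda$ is diagonal with distinct positive entries. This cost is a continuous convex function of $\beta$.

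Take any symmetric equilibrium, and let $M=\operatorname{span}\{m_l\}$, which has dimension at most $L-1$. The reflection argument of Lemma 2 gives $E[\zeta g_l]\in M$. A rater can replace each $m_l$ by $Rm_l$, for any rotation $R$, while leaving $d$ and $q$ unchanged. Her payoff is then a constant plus

$$\sum_l\langle E[\zeta g_l],Rm_l\rangle-\eta\sum_l|\Lambda Rm_l|^2.$$

Differentiate at the identity along rotations in the plane of $e\in M$ and $e'\perp M$. The first sum has derivative zero, so equilibrium requires

$$\Big\langle\Lambda^2\Big(\sum_lm_lm_l^\top\Big)e,\ e'\Big\rangle=0.$$

Since $\sum_lm_lm_l^\top$ maps $M$ onto $M$, the space $M$ is invariant under $\Lambda^2$. The labeling is therefore aligned. Choose $\eta$ so that the raters' total cost never exceeds half the gap in Lemma 4. The equilibrium then loses at least the other half. ■
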